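# Matching the False Discovery Proportion Oracle for One-Sided Hypotheses under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** When many one-sided hypotheses are tested, negative null means and correlation can make the number of false rejections far smaller than its nominal value. Existing methods recover part of the lost power by assuming independence or by fitting a factor model. We propose multiscale discarding (MSD), which uses only the p-values and controls the false discovery rate in finite samples for Gaussian statistics with any mean vector and any correlation matrix. We compare it with the oracle that sees the realized false discovery proportion at every threshold. Suppose that the nonnull means are at least $m$ and that no correlation between a null and a nonnull statistic exceeds $\rho\in[0,1)$. Then the expected fraction of signals that the oracle finds and MSD misses is at most $\{\sqrt{2/\pi}+o(1)\}\log m/\{(1-\rho)m\}$ as $m\to\infty$, uniformly in the dimension, the sparsity, the null means and the other correlations. This rate is minimax, even among procedures that know the correlation matrix, and we find the exact minimax constant when $\rho=0$. With no condition on the correlations, $O(\log n)$ observations beyond the oracle's $n$ suffice to match its power up to $O(n^{-1/2})$. The main tool is an inequality showing that discarding large p-values is valid under every Gaussian dependence, up to a logarithmic factor that is free of the dimension.

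*Key words and phrases:* Arbitrary dependence, Conservative null, Discarding, False discovery proportion, Minimax regret, One-sided hypothesis

## 1. Introduction

### 1.1 Multiple testing under dependence

Research on the false discovery rate (FDR) under dependence has followed two lines. The first concerns validity. The BH procedure of Benjamini and Hochberg (1995) is valid under positive regression dependence, and under any dependence after a logarithmic correction (Benjamini and Yekutieli, 2001). For Gaussian statistics with general correlations, its FDR can exceed the nominal level $\alpha$ (Dobriban, 2026; Lei, 2026), but is $O(\alpha\log(1/\alpha))$ in every dimension (Wei, 2026). With $p$ tests, these procedures charge at least $pt$ false rejections to the threshold $t$, whatever the actual number is.

The second line seeks the actual number. Efron (2007) stressed that correlation can move the realized false discovery proportion (FDP) far from its average. Fan et al. (2012) and Fan and Han (2017) estimated it by principal factor approximation (PFA), which requires sparse signals and a known or estimable factor structure. For one-sided tests, Carpentier et al. (2021) adapted to an unknown equicorrelation. The ideal in this line of work is to choose the threshold as if the realized FDP were visible.

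### 1.2 One-sided hypotheses and the FDP oracle

Let $\mathbf Z\sim N_p(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=(\sigma_{jk})$ is an unknown and possibly singular correlation matrix. We test $\mu_j\le0$ against $\mu_j>0$ with the p-values $P_j=\bar\Phi(Z_j)$, where $\bar\Phi=1-\Phi$. Let $\mathcal H_0$ and $\mathcal H_1$ index the nulls and the signals, and let $p_1=|\mathcal H_1|$. Write $V(t)$ and $S(t)$ for the numbers of nulls and signals with $P_j\le t$, and put
$$R(t)=V(t)+S(t),\qquad \mathrm{FDP}(t)=\frac{V(t)}{R(t)\vee1}.$$

Fix a tolerance $\gamma\in(0,1)$, for example $\gamma=\alpha$. The *FDP oracle* knows which hypotheses are true and picks the best threshold after seeing the data. Its number of true discoveries is
$$S^*=\max\{S(t):0\le t\le1,\ \mathrm{FDP}(t)\le\gamma\}.$$
No threshold on these p-values, however it is computed, finds more signals on an outcome where its FDP is at most $\gamma$. For a procedure $\psi$ with $S_\psi$ true discoveries, and $p_1\ge1$, define the *regret*
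$$\mathrm{Reg}(\psi)=\frac{\mathbb E(S^*-S_\psi)_+}{p_1}.\tag{1.1}$$
The true positive rate $\mathrm{TPR}=\mathbb ES_\psi/p_1$ falls short of the oracle's by at most the regret. We ask how small the regret can be for a procedure that controls the FDR for every $(\boldsymbol\mu,\boldsymbol\Sigma)$. Sharp adaptive power results are known for sparse signals in independent noise (Abraham et al., 2024). Here the benchmark also changes with the null means, the correlations and the realized noise.

### 1.3 Discarding

The standard remedy for conservative nulls is to discard the p-values above a cutoff $\tau$ and to charge $R(\tau)t/\tau$ in place of $pt$. This is justified under independence (Zhao et al., 2019; Tian and Ramdas, 2019; Ellis et al., 2020). Ellis et al. (2020) also treated some dependent cases, and showed that the resulting Bonferroni procedure can fail under negative correlation. Seo et al. (2026) instead estimated the distribution of the null means, again under independence.

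Our starting point is the DAB-PFA procedure of Cho et al., which combines discarding at a fixed $\tau$ with PFA. Its theory approximates an upper bound on the FDP at a fixed threshold. It needs consistent estimates of the leading eigenpairs, and its error bound contains $p^{-1/2}\|\boldsymbol\mu\|$, which does not vanish when a fixed fraction of the means is bounded away from zero. Cho et al. close by asking which structural assumptions would allow the remaining gap to be narrowed by estimating the means.

We show that the oracle's power can be approached without estimating the means, the factors or the correlations. It is enough to let the data choose $\tau$, possibly far in the tail.

### 1.4 Structure of this paper

The results are as follows.

**Theorem 1** Under every Gaussian dependence, the expectation of $V(t)/\{V(\tau)\vee1\}$ is at most $e(t/\tau)\log(\tau/t)$ when $t\le\tau/e$.

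**Theorem 2** MSD, which chooses both $\tau$ and $t$ from the data, controls the FDR for all $p$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$.

**Theorems 3 and 4** MSD has regret $O(\log m/m)$ for signals of size at least $m$, provided that their correlations with the nulls stay away from one. A slightly larger sample removes this proviso.

**Theorem 5** No valid procedure has worst-case regret of smaller order. When nulls and signals are not positively correlated with each other, the minimax regret is asymptotic to $(1-\alpha)\sqrt{2/\pi}\,\log m/m$.

Section 2 treats validity and Section 3 treats power. Section 4 gives a model in which the TPR of MSD tends to one while those of BH, PFA and DAB-PFA tend to zero. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows it.

## 2. Control of the false discovery rate

### 2.1 Discarding under arbitrary dependence

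Discarding is at risk when one large statistic pushes the others below the cutoff. A correlation matrix cannot make many statistics do this to one another, as the following deterministic lemma shows.

**Lemma 1.** *Let $\boldsymbol\Sigma$ be a correlation matrix, $\mathbf x\in\mathbb R^p$, $z_0<z_1\le z_2$, and $J=\{j:x_j\ge z_1\}$. For any $d_j\in[0,z_2-z_1]$,*
$$\sum_{j\in J}\frac1{\#\{k:x_k+d_j\sigma_{jk}\ge z_0\}}\le\frac{z_2-z_0}{z_1-z_0}.$$

A change of variables along each column of $\boldsymbol\Sigma$ turns the lemma into our basic inequality.

**Theorem 1.** *For all $p$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$, all $0<\tau\le1$ and all $0<t\le\tau/e$,*
$$\mathbb E\left\{\frac{V(t)}{V(\tau)\vee1}\right\}\le e\,\frac t\tau\log\frac\tau t.\tag{2.1}$$

**Remark 1.** Under independence the left side is at most $t/\tau$. In general the extra factor cannot be replaced by a constant. Take $\boldsymbol\mu=\mathbf 0$, $\tau=1/2$ and $\sigma_{jk}=-1/(p-1)$ for $j\ne k$. Given $P_j\le t$, all other statistics are negative with probability tending to one as $t\to0$. The left side is therefore asymptotic to $pt$.

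**Remark 2.** Uniform margins alone are not enough. Let $t=1/p<\tau$ and place one randomly chosen p-value uniformly in $(0,t]$. With probability $(\tau-t)/(1-t)$ place all the others uniformly in $(t,\tau]$, and otherwise place them uniformly in $(\tau,1)$. The margins are uniform, but the left side of (2.1) is at least $1-\tau$.

### 2.2 Multiscale discarding (MSD)

For integers $k\ge0$ and $i\ge1$, let
$$w_k=\frac1{\log(k+e)}-\frac1{\log(k+1+e)},\qquad c_{k,i}=\frac{i^2(i+1)e^{1-i}}{w_k}.$$
The weights $w_k$ sum to one. For each integer $l\ge1$, we estimate the number of false rejections at $e^{-l}$ with the most favorable cutoff $\tau=e^{-k}$:
$$\widehat V(e^{-l})=\min_{0\le k<l}c_{k,l-k}\,\{R(e^{-k})\vee1\}.\tag{2.2}$$
For $\alpha\in(0,1)$, let $\hat t$ be the largest $e^{-l}$ with $\widehat V(e^{-l})\le\alpha R(e^{-l})$, and let $\hat t=0$ if there is none. MSD rejects the hypotheses with $P_j\le\hat t$.

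**Theorem 2.** *For all $p$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$,*
$$\mathbb E\left\{\sup_{l\ge1}\frac{V(e^{-l})}{\widehat V(e^{-l})}\right\}\le1,\tag{2.3}$$
*and MSD has FDR at most $\alpha$.*

**Remark 3.** Only the null statistics need to be jointly Gaussian. By Markov's inequality, (2.3) also gives FDP bounds that hold simultaneously over the grid of thresholds.

## 3. Comparison with the oracle

### 3.1 Upper bounds on the regret

The power of MSD comes from one deterministic property: it rejects everything above a short interval over which the number of exceedances does not fall too quickly. Let $N(x)=\#\{j:Z_j>x\}$. For $b\ge2$ and $0<\eta\le1$, put
$$\Delta(b,\eta)=\frac{L+5\log(1+L)+11}{b},\qquad\text{where } L=\log\frac{b^2}{\alpha\eta}.$$

**Lemma 2.** *Let $x\ge b\ge2$ and $\Delta=\Delta(b,\eta)$. If $N(x+\Delta)\ge\eta N(x)$, then MSD rejects every hypothesis with $Z_j>x+\Delta$.*

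Define $\rho(\boldsymbol\mu,\boldsymbol\Sigma)$ as the maximum of zero and all $\sigma_{jk}$ with $j\in\mathcal H_1$ and $k\in\mathcal H_0$. It does not involve the correlations among the nulls or among the signals.

**Theorem 3.** *Suppose that $p_1\ge1$ and $\rho(\boldsymbol\mu,\boldsymbol\Sigma)\le\rho<1$. For every $b\ge2$, with $L=\log[4b^2/\{\alpha(1-\gamma)\}]$,*
$$\mathrm{Reg}(\mathrm{MSD})\le\frac1{p_1}\sum_{j\in\mathcal H_1}\Phi(b-\mu_j)+\frac{L+5\log(1+L)+22}{\sqrt{2\pi}\,(1-\rho)\,b}.\tag{3.1}$$
*In particular, if all nonnull means are at least $m$, then*
$$\mathrm{Reg}(\mathrm{MSD})\le\frac{\sqrt{2/\pi}+o(1)}{1-\rho}\cdot\frac{\log m}m\qquad(m\to\infty),\tag{3.2}$$
*where the $o(1)$ term depends only on $m$, $\alpha$ and $\gamma$.*

**Remark 4.** Since $p$ is unrestricted, a large $m$ does not make the testing problem easy. In the usual sparse regime $m\asymp\sqrt{\log p}$, the oracle's TPR can have any limit in $[0,1]$, and the regret is $O(\log\log p/\sqrt{\log p})$. By (3.1), the regret still tends to zero if a vanishing fraction of the signals is weak.

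The condition on $\rho$ can be traded for a few more observations. Suppose that $\mathbf Z$ is $\sqrt n$ times the mean of $n$ independent $N_p(\boldsymbol\theta,\boldsymbol\Sigma)$ vectors, so that $\boldsymbol\mu=\sqrt n\,\boldsymbol\theta$.

**Theorem 4.** *There is $m_0=m_0(\alpha,\gamma)$ such that the following holds for all $p$ and all $\boldsymbol\Sigma$. Suppose that $p_1\ge1$, that every positive $\theta_j$ is at least $\delta$, and that $\delta\sqrt n\ge m_0$. If*
$$n'\ge n+4\delta^{-2}\log(n\delta^2),$$
*then the TPR of MSD with $n'$ observations is at least the TPR of the oracle with $n$ observations, minus $2/(\delta\sqrt n)$.*

### 3.2 The minimax regret

Let $\mathcal P(m,\rho)$ contain all $(p,\boldsymbol\mu,\boldsymbol\Sigma)$ with $p_1\ge1$, all nonnull means at least $m$, and $\rho(\boldsymbol\mu,\boldsymbol\Sigma)\le\rho$. Define
$$\mathcal R(m,\rho)=\inf_\psi\ \sup_{\mathcal P(m,\rho)}\mathrm{Reg}(\psi).$$
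The infimum is over all procedures with FDR at most $\alpha$ for every $(p,\boldsymbol\mu,\boldsymbol\Sigma)$. They need not be threshold rules, may be randomized, and may use $m$ and the true $\boldsymbol\Sigma$.

**Theorem 5.** *Fix $\alpha,\gamma\in(0,1)$ and $\rho\in[0,1)$. As $m\to\infty$,*
$$(1-\alpha)\sqrt{\frac2\pi}-o(1)\ \le\ \frac m{\log m}\,\mathcal R(m,\rho)\ \le\ \frac{1-\alpha}{1-\rho}\sqrt{\frac2\pi}+o(1).$$
*In particular, $\mathcal R(m,0)\sim(1-\alpha)\sqrt{2/\pi}\,\log m/m$.*

**Remark 5.** The factor $1-\alpha$ arises because FDR control permits rejecting everything with probability $\alpha$. Apart from this randomization, MSD attains the minimax constant at $\rho=0$ without knowing $\boldsymbol\Sigma$. The lower bound uses block-diagonal matrices with nonnegative entries and $m\sim\sqrt{2\log p}$. Since $\mathcal R(m,\rho)$ is nonincreasing in $m$, it is positive for every $m$. Thus the regret can vanish uniformly only if $m\to\infty$.

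The logarithm in Theorem 5 is caused by dependence.

**Proposition 1.** *When $\boldsymbol\Sigma=\mathbf I$, there is a procedure that has FDR at most $\alpha$ for all $p$ and $\boldsymbol\mu$, and regret $O(1/m)$ uniformly over all models whose nonnull means are at least $m$.*

## 4. Comparison with other multiple testing procedures

Consider the one-factor model
$$Z_j=\mu_j+\sqrt\rho\,W+v\,\xi_j,\qquad v=\sqrt{1-\rho},\quad 0\le\rho<1,$$
where $W,\xi_1,\dots,\xi_p$ are independent standard normal variables. Let $p_1=\lfloor p^{1-\beta}\rfloor$ with $0<\beta<1$. The signals have mean $r\sqrt{2\log p}$ with $r>0$. The nulls have mean $-a\sqrt{2\log p}$ with $0<a<v\sqrt\beta$.

Fix $0<\lambda<\tau<1$ and $0<\epsilon<1$. Write $z(t)=\bar\Phi^{-1}(t)$ and
$$F(t)=\bar\Phi\left(\frac{z(t)-\sqrt\rho\,W}v\right),\qquad K=\#\{j:\lambda<P_j\le\tau\}.$$
Each procedure below uses the largest $t\le\lambda$ with $\widetilde V(t)\le\alpha R(t)$. The last two are given the true $\rho$ and $W$.

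| Procedure | $\widetilde V(t)$ |
|---|---|
| BH | $pt$ |
| Discarding Storey–BH (Tian and Ramdas, 2019) | $(1+K)t/(\tau-\lambda)$ |
| PFA | $pF(t)$ |
| DAB-PFA | $KF(t)/[\{F(\tau)-F(\lambda)\}\vee\epsilon]$ |

**Proposition 2.** *Let $p\to\infty$. If $r>v\sqrt\beta-a$, the TPR of MSD tends to one. If $r<\sqrt{v^2\beta-a^2}$, the TPR of each procedure in the table tends to zero.*

The interval between these two boundaries is never empty, and their ratio is unbounded as $a\uparrow v\sqrt\beta$. Discarding at a fixed cutoff can therefore miss almost all the signals that the oracle finds, even when the factor is known exactly.

## 5. Discussion

We have shown that one procedure, computed from the p-values alone, is valid under every Gaussian dependence and approaches the FDP oracle at the minimax rate. It does so without estimating the FDP consistently. Theorem 1 forces the null counts to fall steeply in the tail, so a small increase in the critical value absorbs a large uncertainty about their size.

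The results have three limitations. First, the constants in (2.2) were chosen for short proofs and are large. In problems of moderate size, MSD alone will often reject less than the Benjamini–Yekutieli procedure. The larger of two thresholds that are valid at levels $\alpha_1$ and $\alpha_2$ is valid at level $\alpha_1+\alpha_2$, because its FDP is at most the sum of the two FDPs. One can thus give most of the level to a standard procedure and any fixed remainder to MSD, and (3.2) still holds.

Second, the oracle thresholds the marginal p-values. Procedures that reorder the hypotheses using a known covariance can beat it in particular models.

Third, we assume known marginal variances. We leave open the extension of (2.1) to $t$ statistics, as well as the exact minimax constant for $\rho>0$.

## Supplementary Material

Let $\phi$ be the standard normal density and $\boldsymbol\sigma_j$ the $j$th column of $\boldsymbol\Sigma$. The hazard $h=\phi/\bar\Phi$ is increasing and satisfies $x\le h(x)\le x+1/x$ for $x>0$. Since $\bar\Phi(y)/\bar\Phi(x)=\exp(-\int_x^yh)$,
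$$\frac{\bar\Phi(y-\mu)}{\bar\Phi(x-\mu)}\le\frac{\bar\Phi(y)}{\bar\Phi(x)}\qquad(x\le y,\ \mu\le0).\tag{S1}$$
As in Fithian and Lei (2022), we will condition on $\mathbf Z-Z_j\boldsymbol\sigma_j$, which is independent of $Z_j$.

### S1. Proof of Lemma 1

We may assume that $J$ is nonempty. If $z_2=z_1$, each denominator is at least $|J|$ and the claim follows. Otherwise let $c=(z_1-z_0)/(z_2-z_1)$, and form a graph on $J$ by joining distinct $j,k$ when $\sigma_{jk}\ge-c$. If $k=j$ or $k$ is adjacent to $j$, then
$$x_k+d_j\sigma_{jk}\ge z_1-(z_2-z_1)c=z_0.$$
The sum in the lemma is therefore at most $\sum_{j\in J}1/(1+\deg j)$.

By the Caro–Wei bound (see Alon and Spencer, 2016), some independent set $I$ has at least this many elements. Indeed, under a uniformly random ordering, the vertices that precede all their neighbors form an independent set of exactly this expected size. Positive semidefiniteness gives
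$$0\le\sum_{j,k\in I}\sigma_{jk}\le|I|-c|I|(|I|-1).$$
Hence $|I|\le1+1/c=(z_2-z_0)/(z_1-z_0)$. ∎

### S2. Proof of Theorem 1

Delete the nonnull coordinates. If $\tau=1$, the left side of (2.1) is at most $t$, and we are done. Otherwise set $z_0=z(\tau)$, $z_1=z(\tau/e)$ and $z_2=z(t)$. By (S1),
$$q_j:=\frac{\bar\Phi(z_2-\mu_j)}{\bar\Phi(z_1-\mu_j)}\le\frac{et}\tau.$$
For $x\ge z_1$, define $d_j(x)\ge0$ by
$$\bar\Phi(x+d_j(x)-\mu_j)=q_j\,\bar\Phi(x-\mu_j).$$
Because $h$ is increasing, $d_j(x)\le d_j(z_1)=z_2-z_1$. The map $x\mapsto x+d_j(x)$ carries the law of $Z_j$ given $Z_j\ge z_1$ to its law given $Z_j\ge z_2$. Applying this map with $\mathbf Z-Z_j\boldsymbol\sigma_j$ held fixed gives
$$\mathbb E\frac{I(Z_j\ge z_2)}{\#\{k:Z_k\ge z_0\}}=q_j\,\mathbb E\frac{I(Z_j\ge z_1)}{\#\{k:Z_k+d_j(Z_j)\sigma_{jk}\ge z_0\}},$$
where a ratio is read as zero when its indicator vanishes.

Sum over $j$ and apply Lemma 1 inside the expectation. This yields
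$$\mathbb E\frac{V(t)}{V(\tau)\vee1}\le\frac{et}\tau\cdot\frac{z_2-z_0}{z_1-z_0}.$$
The function $\ell\mapsto z(e^{-\ell})$ is concave, being the inverse of the increasing convex function $-\log\bar\Phi$. Hence $z_2-z_0\le(z_1-z_0)\log(\tau/t)$. ∎

### S3. Proof of Theorem 2

The argument is an averaging of e-values (compare Wang and Ramdas, 2022). Since $R\ge V$,
$$\sup_l\frac{V(e^{-l})}{\widehat V(e^{-l})}\le\sum_{k\ge0}\sum_{i\ge1}\frac1{c_{k,i}}\cdot\frac{V(e^{-k-i})}{V(e^{-k})\vee1}.$$
By Theorem 1, the right side has expectation at most
$$\sum_{k,i}\frac{ie^{1-i}}{c_{k,i}}=\sum_{k,i}\frac{w_k}{i(i+1)}=1.$$
If $\hat t>0$, then $\mathrm{FDP}(\hat t)\le\alpha V(\hat t)/\widehat V(\hat t)$. The FDR bound follows. ∎

### S4. Proof of Lemma 2

Note that $L\ge\log4>1$. Hence
$$b^2\,\partial\Delta/\partial b=2\{1+5/(1+L)\}-b\Delta<7-11<0.$$
Decreasing $\Delta$ weakens the hypothesis of the lemma and strengthens its conclusion, so it suffices to treat $b=x$. We may also assume that $N(x+\Delta)\ge1$.

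Let $\ell=-\log\bar\Phi(x)$. Then $\ell\le x^2$, since this holds at $x=2$ and $h(x)\le2x$ thereafter. Set
$$k=\lfloor\ell\rfloor+1,\qquad i=\lceil L+5\log(1+L)+9\rceil.$$
Then $k+1+e\le ex^2$ and $i\le6L+10\le8(1+L)$. By the mean value theorem,
$$1/w_k\le(k+1+e)\log^2(k+1+e)\le ex^2(1+L)^2.$$
Consequently,
$$c_{k,i}\le2i^3e^{2-i}x^2(1+L)^2\le1024\,e^{-7}x^2e^{-L}\le\alpha\eta.$$

Since $e^{-k}<\bar\Phi(x)$, we have $R(e^{-k})\vee1\le N(x)$. Also
$$-\log\bar\Phi(x+\Delta)\ge\ell+x\Delta\ge\ell+i+1\ge k+i,$$
so $Z_j>x+\Delta$ implies $P_j\le e^{-k-i}$. Therefore
$$\widehat V(e^{-k-i})\le\alpha\eta N(x)\le\alpha N(x+\Delta)\le\alpha R(e^{-k-i}),$$
and $\hat t\ge e^{-k-i}$. ∎

### S5. Proof of Theorem 3

*Step 1: a bound on the oracle.* Let $T_0$ be the $(\lfloor\gamma p_1/(1-\gamma)\rfloor+1)$th largest null statistic, or $-\infty$ if there are too few nulls. If $\mathrm{FDP}(t)\le\gamma$, then $V(t)\le\gamma p_1/(1-\gamma)$. Thus every signal found by the oracle has $Z_j>T_0$. Put $T=T_0\vee b$. At most $\gamma p_1/(1-\gamma)$ null statistics exceed $T$, so
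$$N(T)\le p_1/(1-\gamma).\tag{S2}$$

*Step 2: the missed signals.* For $j\in\mathcal H_1$, let $r_j=\#\{k\in\mathcal H_1:Z_k\ge Z_j\}$. For integers $\nu\ge1$, let $\Delta_\nu=\Delta(b,(1-\gamma)4^{-\nu})$. This sequence increases to infinity, and
$$\Delta_{\nu+1}-\Delta_\nu\le\frac{\log4}b\left(1+\frac5{1+\log16}\right)\le\frac4b.$$
Suppose that $Z_j>T+\Delta_\nu$ and $r_j\ge4^{-\nu}p_1$. Then (S2) gives $N(T+\Delta_\nu)\ge r_j\ge(1-\gamma)4^{-\nu}N(T)$, and MSD rejects $j$ by Lemma 2. So if the oracle finds $j$ and MSD does not, one of the following occurs:

- (a) $Z_j\le b$;
- (b) $Z_j-T\in(0,\Delta_1]$;
- (c) for some $\nu\ge1$, $Z_j-T\in(\Delta_\nu,\Delta_{\nu+1}]$ and $r_j<4^{-\nu}p_1$.

*Step 3: anti-concentration.* We claim that, for any interval $A$ of length $d$ and any $u>0$,
$$\Pr(Z_j-T\in A)\le\frac d{\sqrt{2\pi}(1-\rho)},\qquad\Pr(Z_j-T\in A,\ r_j<u)\le\frac{d\sqrt{\Pr(r_j<u)}}{1-\rho}.\tag{S3}$$
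The monotonicity used here is modeled on that used for Gaussian maxima by Chernozhukov et al. (2015).

Condition on $\mathbf Z-Z_j\boldsymbol\sigma_j$ and vary $Y=Z_j-\mu_j\sim N(0,1)$. When $Y$ increases by $y>0$, every null statistic increases by at most $\rho y$, and hence so does $T$. Thus $Z_j-T$ increases by at least $(1-\rho)y$. The set of values of $Y$ with $Z_j-T\in A$ therefore has Lebesgue measure at most $d/(1-\rho)$. This proves the first bound.

Each difference $Z_j-Z_k$ is nondecreasing in $Y$. So $\{r_j<u\}$ corresponds to an upper half-line, possibly empty or all of $\mathbb R$. Let $q$ be its conditional probability. For $y$ in this half-line, the Cauchy–Schwarz inequality gives
$$\phi(y)=\mathbb E\{YI(Y>y)\}\le\bar\Phi(y)^{1/2}\le q^{1/2}.$$
The conditional probability of the joint event is thus at most $dq^{1/2}/(1-\rho)$. Jensen's inequality gives the second bound.

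*Step 4: summation.* At most $u$ signals have $r_j<u$, because the smallest of them has rank at least their number. By concavity of the square root,
$$\frac1{p_1}\sum_{j\in\mathcal H_1}\sqrt{\Pr(r_j<4^{-\nu}p_1)}\le2^{-\nu}.$$
Averaging the probabilities of (a), (b) and (c) over $j$ and using (S3),
$$\mathrm{Reg}(\mathrm{MSD})\le\frac1{p_1}\sum_{j\in\mathcal H_1}\Phi(b-\mu_j)+\frac1{1-\rho}\left(\frac{\Delta_1}{\sqrt{2\pi}}+\frac4b\sum_{\nu\ge1}2^{-\nu}\right).$$
Since $11+4\sqrt{2\pi}<22$, this proves (3.1). For (3.2), take $b=m-\sqrt{2\log m}$. Then $\Phi(b-m)\le1/m$, $b\sim m$ and $L\sim2\log m$. ∎

### S6. Proof of Theorem 4

Let $m=\delta\sqrt n$, $b=m-\sqrt{2\log m}$ and
$$\Delta=\Delta(b,(1-\gamma)/m)=\{3+o(1)\}\log m/m.$$
Put $\kappa=\sqrt{n'/n}$. Since $\kappa^2\ge1+8m^{-2}\log m$, we have $(\kappa-1)m\ge\Delta$ once $m\ge m_0(\alpha,\gamma)$.

Couple the two experiments by $\mathbf Z'=\mathbf Z+(\kappa-1)\boldsymbol\mu$, and define $T$ from $\mathbf Z$ as in Section S5. The null statistics do not increase, so at most $p_1/(1-\gamma)$ coordinates of $\mathbf Z'$ exceed $T$. Let $B$ be the number of signals with $Z_j>T$. Each of them has $Z_j'>T+\Delta$. If $B\ge p_1/m$, Lemma 2 shows that MSD applied to $\mathbf Z'$ rejects all of them. In every case, its number of true discoveries is at least
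$$B-p_1/m\ \ge\ S^*-\#\{j\in\mathcal H_1:Z_j\le b\}-p_1/m.$$
Take expectations and use $\Phi(b-m)\le1/m$. ∎

### S7. Proof of Theorem 5

*Upper bound.* Fix $\alpha'\in(0,\alpha)$. Reject everything with probability $\alpha-\alpha'$, and otherwise run MSD at level $\alpha'$. The FDR is at most $\alpha$, and the regret is $1-\alpha+\alpha'$ times that of MSD. Apply (3.2), and then let $\alpha'\downarrow0$.

*Lower bound.* We build a global null model in which a signal could hide at any of about $m^2/\log m$ scales, and apply a truncated second moment argument. Throughout, $m$ is large.

*Step 1: the models.* Let $\varepsilon=1/\log m$ and $M=\lfloor\varepsilon m^2\rfloor$. For $k=1,\dots,M$, define
$$\bar\Phi(a_k)=e^{-k}\bar\Phi(m),\qquad n_k=\lceil\varepsilon/\bar\Phi(a_k)\rceil.$$
Then $m\le a_k\le m+k/m\le(1+\varepsilon)m$ and $\varepsilon\le n_k\bar\Phi(a_k)\le2\varepsilon$.

Take independent normal variables $X_{ki}$ of unit variance, for $k\le M$ and $i\le n_k$. Let $\mathbf Z$ consist of $6^{M-k}$ copies of each $X_{ki}$. This fixes $p$ and $\boldsymbol\Sigma$, with $\log p\sim m^2/2$. Under $Q_0$, all means are zero. Under $Q_{ki}$, the variable $X_{ki}$ has mean $a_k$ and the others have mean zero. Each $Q_{ki}$ belongs to $\mathcal P(m,0)$ and has $p_1=6^{M-k}$.

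*Step 2: the oracle.* Set $d=\log(\varepsilon M)/a_M$, so that $d\sim2\log m/m$. Let $B_{ki}=\{a_k<X_{ki}\le a_k+d\}$. Then
$$Q_{ki}(B_{ki})=\omega:=\Phi(d)-\tfrac12\sim\sqrt{2/\pi}\,\log m/m.$$
Under $Q_{ki}$, let $G_{ki}$ be the event that at most $\gamma p_1$ null statistics are at least $a_k$. It is independent of $B_{ki}$. We have $n_l\bar\Phi(a_k)\le2\varepsilon e^{l-k}$ for every $l$. A union bound for the levels $l\le k$ and Markov's inequality for the levels $l>k$ give
$$Q_{ki}(G_{ki}^c)\le2\varepsilon\sum_{l\le k}e^{l-k}+\frac{2\varepsilon}\gamma\sum_{l>k}(e/6)^{l-k}\le\frac{5\varepsilon}\gamma.$$
On $B_{ki}\cap G_{ki}$, the threshold $\bar\Phi(a_k)$ rejects all signals with FDP at most $\gamma$. Hence $S^*=p_1$ on this event.

*Step 3: a valid procedure.* Let $D$ be the event that $\psi$ rejects nothing. FDR control under $Q_0$ gives $Q_0(D)\ge1-\alpha$. By Step 2, the regret under $Q_{ki}$ is at least $Q_{ki}(B_{ki}\cap D)-5\varepsilon\omega/\gamma$. Averaging with the weights $1/(Mn_k)$, which sum to one, shows that the largest of these regrets is at least
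$$\mathbb E_0\{\Lambda I(D)\}-\frac{5\varepsilon\omega}\gamma,\qquad\text{where }\Lambda=\sum_{k,i}\frac{e^{a_kX_{ki}-a_k^2/2}\,I(B_{ki})}{Mn_k}.$$
Under $Q_0$, the summands of $\Lambda$ are independent and nonnegative, and $\mathbb E_0\Lambda=\omega$. Each summand is at most
$$\frac{e^{a_k^2/2}\,\bar\Phi(a_k)\,e^{a_Md}}{\varepsilon M}=e^{a_k^2/2}\,\bar\Phi(a_k)\le\frac1m.$$
Hence $\mathrm{Var}_0(\Lambda)\le\omega/m$, and
$$\mathbb E_0\{\Lambda I(D)\}\ge(1-\alpha)\omega-\sqrt{\omega/m}.$$
Since $m\omega\to\infty$ and $\varepsilon\to0$, the largest regret is at least $\{1-\alpha-o(1)\}\omega$, uniformly in $\psi$. ∎

### S8. Proof of Proposition 1

Fix $x\in(0,1)$. Let $U_1\le U_2\le\cdots$ be the ordered null p-values, with $U_n=1$ for $n>|\mathcal H_0|$. Put $B_n=V(xU_{n+1})$. Given $U_{n+1}$ and the set of nulls below it, these p-values are independent, and each has its original law truncated to $(0,U_{n+1})$. By (S1), each is at most $xU_{n+1}$ with probability at most $x$. Thus $B_n$ is stochastically dominated by a binomial$(n,x)$ variable, and
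$$\mathbb E(B_n/n-x)_+\le\sqrt{x/n}.$$

If $V(\tau)\ge1$, let $n$ be the power of two with $V(\tau)\le n<2V(\tau)$. Then $\tau\le U_{n+1}$, so $V(x\tau)/V(\tau)\le2B_n/n$. It follows that
$$\mathbb E\sup_{0<\tau\le1}\frac{V(x\tau)}{V(\tau)\vee1}\le2x+2\sqrt x\sum_{\nu\ge0}2^{-\nu/2}\le9\sqrt x.$$

Now replace $c_{k,i}$ in (2.2) by $c_i=9i(i+1)e^{-i/2}$. Using the last bound with $x=e^{-i}$ and summing over $i$ alone proves (2.3), and hence FDR control. There is an absolute constant $C>1$ with $c_i\le Ce^{-i/4}$. Taking $i=\lceil4\log\{C/(\alpha\eta)\}\rceil$ in Section S4 proves Lemma 2 for this procedure with
$$\Delta(b,\eta)=\frac{4\log\{C/(\alpha\eta)\}+2}b.$$
In Section S5, $\Delta_1$ and all the increments $\Delta_{\nu+1}-\Delta_\nu$ are then $O(1/b)$. The choice $b=m-\sqrt{2\log m}$ gives regret $O(1/m)$. ∎

### S9. Proof of Proposition 2

Write $u=\sqrt{2\log p}$. We compute limits conditionally on $W$, and the unconditional limits follow by dominated convergence.

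For the first claim, choose $y$ with $v\sqrt\beta-a<y<r$. The expected number of nulls above $yu$ is $p^{1-(y+a)^2/v^2+o(1)}=o(p_1)$. The fraction of signals above $yu$ tends to one in probability. Hence $\mathbb ES^*/p_1\to1$, and Theorem 3 applies with $m=ru$.

For the second claim, note that $F(t)/t$ is bounded on $(0,1]$. So there is $c>0$, depending on $W$ but not on $p$, such that all four procedures satisfy $\widetilde V(t)\ge cKF(t)$. The null p-values are conditionally independent with distribution function
$$G(t)=\bar\Phi\left(\frac{z(t)-\sqrt\rho\,W+au}v\right).$$
We have $G(\lambda)=o\{G(\tau)\}$ and $pG(\tau)=p^{1-a^2/v^2+o(1)}\to\infty$. Thus $K\ge pG(\tau)/2$ with probability tending to one.

By Daniels (1945), the empirical distribution function $\widehat H$ of independent uniform variables satisfies $\Pr\{\sup_s\widehat H(s)/s\ge y\}\le1/y$. By (S1), $G(t)\le G(\lambda)F(t)/F(\lambda)$ for $t\le\lambda$. Therefore, uniformly in $t\le\lambda$,
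$$V(t)\le O_P(1)\,pG(t)\le o_P(1)\,KF(t).$$
With probability tending to one, every $t\le\lambda$ with $\widetilde V(t)\le\alpha R(t)$ then satisfies $cKF(t)/2\le p_1$. This gives $F(t)\le p^{-\beta+a^2/v^2+o(1)}$, and hence
$$z(t)\ge\left\{\sqrt{v^2\beta-a^2}-o(1)\right\}u.$$
If $r<\sqrt{v^2\beta-a^2}$, only a vanishing fraction of the signals exceeds this value. ∎
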